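# QRAT⁺ and the Drinker Paradox: A Complexity Gap for Black-Box Refutations with Existential Extension Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QRAT proof system and its generalization QRAT⁺ are intended as common formats for all reasoning on quantified Boolean formulas (QBFs). We establish a limit of these systems in the black-box (relativized) setting, where a formula contains uninterpreted gates that a proof may copy and compare but not open. We consider refutations that use all rules, including deletion and extended universal reduction. They may introduce existential variables anywhere in the prefix, but no universal ones. We prove that such a refutation of size $s$ lets the universal player force a position whose falsity is certified by $O(s^6)$ values of the black boxes. This yields a gap theorem. For every relational first-order sentence with prefix $\exists^*\forall^*\exists^*$, its encodings over $m$-bit words either have refutations of size polynomial in $m$ or have none of size below $2^{\Omega(m)}$. It is decidable which case holds. The negated drinker paradox is on the exponential side, although it has linear size refutations once two independent groups of quantifiers are exchanged. The lower bounds persist if new universal variables are allowed, provided that at most $(1/2-\varepsilon)m$ of them at a time lie in the innermost part of the prefix.

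## 1 Introduction

The answers of SAT solvers can be checked independently because a single proof format, DRAT, covers the techniques used in practice. For quantified Boolean formulas (QBFs), the QRAT system of Heule, Seidl, and Biere [12] was designed for the same role. A QRAT refutation rewrites a QBF by adding clauses, deleting clauses, and removing universal literals until the empty clause appears. Lonsing and Egly [14] observed that its redundancy check ignores quantifiers. Their system QRAT⁺ performs the check by QBF unit propagation on abstractions of the formula.

Much is known about what these systems can do. QRAT and QRAT⁺ are polynomially equivalent on false formulas [6]. They simulate extended Q-resolution and expansion based proofs [12,13], and they have no polynomial-time strategy extraction unless P = PSPACE [7]. Less is known about what they cannot do. Chew and Heule [8] showed that the sequent calculus G simulates QRAT, leaving the converse open. Chew and Peitl [9,10] developed systems based on dependency quantifiers, and noted that QRAT cannot *directly* rewrite a prefix according to a dependency scheme. It remained possible that extension variables achieve the same effect indirectly.

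A superpolynomial lower bound for QRAT on ordinary QBFs would imply lower bounds for extended Frege or PSPACE ⊄ P/poly [1,5]. We therefore work in the relativized setting of Cook [11]. A formula may contain gates for unknown functions, and one refutation must work for all choices of these functions. This models reasoning that copies subcircuits and identifies copies with equal inputs, as expansion and structural hashing do. Some relativized formulas are hard for any given proof system by diagonalization [11]. Our interest is in formulas that are false for an obvious reason.

We show that QRAT⁺ has a blind spot in this setting. Unless it adds many universal variables in the innermost part of the prefix, it cannot efficiently substitute the witness of an innermost existential quantifier for a universal quantifier.

Our contributions concern black-box refutations that add no universal variables, or few in that position. (1) We prove a *certificate extraction theorem* for all rules of QRAT⁺ (Theorem 1). It tolerates unlimited existential extension variables, new quantifier blocks, and free propositional reasoning. (2) We derive a model theoretic criterion for *exponential lower bounds* (Theorem 2). (3) For relational $\exists^*\forall^*\exists^*$ sentences we show that this criterion is exact and decidable (Theorem 3). On these principles, QRAT⁺ is efficient only if a constant number of expansion instances is already contradictory. (4) We *separate* this form of QRAT⁺ exponentially from the cut-free sequent calculus and from QRAT with quantifier reordering (Theorem 4). We do not claim a lower bound for refutations that inspect the circuits behind the gates.

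Gap theorems originate with Riis [16] for tree-like resolution and were extended to tree-like QBF resolution in [2]. In contrast, the present gap concerns dag-like proofs with extension variables.

## 2 Preliminaries

A QBF $\Pi.\psi$ has a linearly ordered *prefix* $\Pi$ and a *matrix* $\psi$ without tautological clauses. A *block* is a maximal run of variables with the same quantifier. Blocks are numbered from the left by *levels*. The innermost block of an input formula is existential. We simplify clauses that contain the constants $0,1$ in the usual way. For a variable $v$ and $\beta\in\{0,1\}$, the literal that is true iff $v\ne\beta$ is written $[v\ne\beta]$.

A *pre-model* $S$ of $\Pi$ extends every assignment $u$ of the universal variables to a complete assignment $S(u)$, called a *path*. The value of an existential variable may depend only on the universal variables to its left. A *model* is a pre-model all of whose paths satisfy the matrix.

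A clause $K$ has property AT if unit propagation derives a conflict from $\psi\wedge\overline K$. Tautologies have AT. *Universal reduction* (UR) removes from a clause a universal literal that is right of all its existential literals. *QBF unit propagation* (QUP) is unit propagation where UR is applied to the simplified clauses.

**Definition 1 ([12,14]).** Let $i$ be the largest level in a clause $K$, with $i=0$ if $K$ is empty. Then $K$ has *QAT* if QUP derives a conflict from $\psi\wedge\overline K$ under the *abstraction* of $\Pi$ that makes all levels up to $i$ existential.

The *outer clause* $\mathsf{OC}(D,\bar l)$ consists of the literals of $D$ left of $\bar l$. A clause $C$ has *QRAT⁺* on $l\in C$ if, for every clause $D\in\psi$ with $\bar l\in D$, the *outer resolvent* $(C\setminus\{l\})\cup\mathsf{OC}(D,\bar l)$ has QAT. Requiring AT instead gives property QRAT.

**Definition 2 (extended universal reduction, EUR [12]).** Let $l\in C$ be universal. Let $E$ be the least set such that

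- every existential literal of $C$ right of $l$ is in $E$, and
- if $e\in E$ and $\bar e\in D\in\psi$, then every existential literal of $D\setminus\{\bar e\}$ right of $l$ is in $E$.

EUR removes $l$ from $C$, provided that no clause contains both $\bar l$ and some $\bar e$ with $e\in E$.

UR is the special case $E=\emptyset$.

## 3 The QRAT⁺ Proof System with Black Boxes

We fix finitely many Boolean function symbols $R$. A *point* is a pair $(R,\alpha)$, where $\alpha$ is an input string for $R$. An *oracle* $A$ assigns a bit to every point. In a *black-box QBF*, the matrix may contain *gates* $g=R(v_1,\dots,v_n)$ in addition to clauses. Here $g$ is existential and the $v_i$ are variables or constants. An assignment $\tau$ satisfies this gate *under $A$* if $\tau(g)=A(R,\tau(v_1)\cdots\tau(v_n))$.

A matrix *entails* a clause or another matrix if, under every oracle, each assignment satisfying the former satisfies the latter.

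**Definition 3.** A *black-box QRAT⁺ refutation* is a sequence of QBFs, called *lines*. It starts with the input, ends with a line containing the empty clause, and proceeds by the following steps.

1. *Addition.* Add a clause that has QAT, or that has QRAT⁺ on an existential literal $l$.
2. *Literal removal.* Remove a universal literal $l$ from a clause that has QRAT⁺ on $l$ with respect to the other clauses, or apply EUR.
3. *Deletion.* Delete a clause or a gate.
4. *Prefix steps.* Insert or remove a variable that does not occur in the matrix, or reorder a block.
5. *Gate introduction.* Add $g=R(\vec v)$, where $g$ is existential, is right of $\vec v$, and does not yet occur in the matrix.
6. *Congruence.* Given gates $g=R(\vec v)$ and $h=R(\vec w)$, add $K\vee\bar g\vee h$ if all clauses $K\vee\bar v_i\vee w_i$ and $K\vee v_i\vee\bar w_i$ have AT.

Propagation ignores gates. When property QRAT⁺ is used on $l$, the variable of $l$ must not occur in a gate. For EUR, a gate counts as the set of all clauses over exactly its variables.

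The *size* of a refutation is the number of symbols in the input and in the descriptions of its steps. Reordering a block is free.

The three conventions on gates express that nothing is known about the clauses that implement $R$. Rules 5 and 6 allow copying and comparing. A refutation of size $s$ has at most $s$ steps other than reorderings. Each line has at most $s$ variables, $s$ clauses, and $s$ gates.

*Example 1.* The drinker paradox is the valid sentence $\exists y\forall x\,(R(x)\to R(y))$. Over $m$-bit vectors $\vec x,\vec y$, its negation becomes
$$\Delta_m:=\forall\vec y\;\exists\vec x,g,h.\quad \big(g=R(\vec x)\big)\wedge\big(h=R(\vec y)\big)\wedge(g)\wedge(\bar h).$$
It states that $R$ holds somewhere and holds nowhere, so it is false under every oracle.

Rule 4 permits new universal variables. The next definition isolates the only use of them that we restrict.

**Definition 4.** A refutation is *$k$-bounded* if the prefix of every line can be split as $\Pi_{\rm out}\Pi_{\rm in}$, into *outer* and *inner* variables, such that

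1. in the input, $\Pi_{\rm in}$ is the innermost block,
2. no inner variable of a line is outer in the next line, and
3. every line has at most $k$ inner universal variables.

A refutation that introduces only existential variables is $0$-bounded, wherever it places them: take $\Pi_{\rm in}$ to be the longest existential suffix. In a $k$-bounded refutation, variables of both kinds may also be added to the outer part without limit.

## 4 Certificate Extraction: A Limit of QRAT⁺

The idea is that the repair of a model after a rewrite step combines at most two paths, and never moves information to the left. Hence the outer variables can be assigned without knowing the inner ones. We then bound how much each combination of two paths helps to certify falsity.

We first decompose a refutation into *elementary steps*:

- **(a)** Replace $\psi$ by a matrix that it entails.
- **(b)** Add $C$, where $l\in C$ is existential, its variable is in no gate, and $\psi$ entails $C\cup\mathsf{OC}(D,\bar l)$ for all clauses $D\ni\bar l$.
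- **(c)** Replace $C$ by $C\setminus\{l\}$, where $l$ is universal, its variable is in no gate, and $\psi$ entails $(C\setminus\{l\})\cup\{\bar l\}\cup\mathsf{OC}(D,\bar l)$ for all clauses $D\ni\bar l$.
- **(d)** Apply EUR.
- **(e)** Introduce a gate.
- **(f)** Apply a prefix step within $\Pi_{\rm out}$ or within $\Pi_{\rm in}$.
- **(g)** *Shift* the split, so that the last outer variable becomes inner.

Only shifts change the side of a variable. We call steps (c), (d), (e), and (g) *costly*. The elimination of QUP in the following lemma follows the idea of Chew and Clymo [6].

**Lemma 1.** A $k$-bounded refutation of size $s$ can be turned into a sequence of elementary steps, at most $3s^4$ of them costly. Every line has at most $s$ gates and at most $k$ inner universal variables.

*Proof.* We first show how to add a non-tautological clause $K$ that has QAT. Call a variable *reducible* if it is universal in the abstraction for $K$. Reducible variables are right of all literals of $K$. We may assume that QUP never assigns one, since a unit clause on such a variable is already a conflict by UR.

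Suppose QUP propagates $p_1,\dots,p_r$ and then finds a conflict. Each $p_j$ comes from a clause contained in
$$K\cup\{\bar p_1,\dots,\bar p_{j-1}\}\cup\{p_j\}\cup V_j,$$
where $V_j$ consists of the reducible literals of that clause, all of which are right of $p_j$. Once $K\vee p_1,\dots,K\vee p_{j-1}$ are present, the clause $K\vee p_j\vee V_j$ is entailed. We add it by (a) and remove $V_j$ by UR. In the same way the conflict yields $K$. We then delete the auxiliary clauses. If there are $q$ reducible variables, then $r+q\le s$, so this takes at most $(r+1)q\le s^2$ steps of type (d).

For a step that uses property QRAT⁺ on $l$, we add in this way its at most $s$ non-tautological outer resolvents. None contains $\bar l$. Hence (b) or (c) applies, and (a) then restores the intended matrix. Deletion and congruence are instances of (a).

It remains to move the split. A newly inserted variable is treated as outer unless an inner variable is left of it. After each step we shift until the prescribed split is reached, which is possible by Definition 4(2). For a reordering, we first reorder the outer variables, then shift, and then reorder the inner variables. Each input variable and each inserted variable is shifted at most once. In total there are at most $s(s^3+1)+s\le3s^4$ costly steps. ∎

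For steps (c) and (d), call a pair $(\tau,\tau^\circ)$ of assignments *matched* in either of two cases:

- $\tau=\tau^\circ$ and $\tau(l)=0$;
- $\tau(l)=1$, $\tau^\circ(l)=0$, and the two agree on all variables left of $l$ and on all other universal variables.

For steps (a) and (b), matched means $\tau=\tau^\circ$. The next lemma records the local form of the soundness arguments in [12].

**Lemma 2.** For each step from $\psi$ to $\psi'$ of type (a)–(d) there is a map $\Gamma$, independent of the oracle, that sends pairs $(\tau,\tau^\circ)$ to assignments and has the following properties.

1. $\Gamma(\tau,\tau^\circ)$ agrees with $\tau$ on the universal variables.
2. Its value on a variable $v$ depends only on the values of $\tau,\tau^\circ$ on $v$ and on variables left of $v$.
3. If the pair is matched and both members satisfy $\psi$ under $A$, then $\Gamma(\tau,\tau^\circ)$ satisfies $\psi'$ under $A$.

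*Proof.* In each case we define $\rho=\Gamma(\tau,\tau^\circ)$ by modifying $\tau$. Properties 1 and 2 are immediate from the definitions, and we check property 3. Call $\tau$ *safe* if it satisfies $\mathsf{OC}(D,\bar l)$ for all clauses $D\ni\bar l$. Safety depends only on variables left of $l$.

(a) Let $\rho=\tau$.

(b) If $\tau$ is safe, make $l$ true. This satisfies $C$, clauses containing $\bar l$ remain satisfied by their outer clauses, and no gate is affected. If $\tau$ is not safe, let $\rho=\tau$. Then some outer clause is false, so the entailment condition gives $\tau(C)=1$.

(c) If $\tau(l)=1$ and $\tau$ is safe, copy from $\tau^\circ$ all existential variables right of $l$. Then $\rho$ is $\tau^\circ$ with $l$ made true. It satisfies $\psi$ as in (b). It satisfies $C\setminus\{l\}$ because $\tau^\circ$ satisfies $C$ with $l$ false. Otherwise let $\rho=\tau$. Then $C\setminus\{l\}$ holds because $l$ is false or by the entailment condition.

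(d) If $\tau(l)=0$, let $\rho=\tau$, which satisfies $C\setminus\{l\}$. Otherwise, make true every $e\in E$ with $\tau^\circ(e)=1$. Under a fixed oracle, a gate is equivalent to some of the clauses that it counts as in EUR, so it suffices to consider clauses. Note that

> (∗) a literal other than $\bar l$ that is true under $\tau^\circ$ is true under $\rho$ if it is universal, left of $l$, or in $E$.

By (∗), $\rho$ satisfies $C\setminus\{l\}$. Suppose a clause $D$ has a literal that is true under $\tau$ and false under $\rho$. That literal is $\bar e$ for some $e\in E$ with $\tau^\circ(e)=1$. Hence $\bar l\notin D$, and $\tau^\circ$ satisfies a literal of $D\setminus\{\bar e\}$. By the definition of $E$ and (∗), so does $\rho$. ∎

For a line $\Pi_{\rm out}\Pi_{\rm in}.\psi$ and an assignment $\sigma$ of its outer variables, define
$$F_\sigma(A)=1\iff \Pi_{\rm in}.\psi[\sigma]\text{ has a model under }A.$$
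We view $F_\sigma$ as a Boolean function whose inputs are the points. A pre-model of $\Pi_{\rm in}$ has at most $2^k$ paths, and each path prescribes one oracle value per gate. Take the disjunction of these prescriptions over all pre-models that satisfy the clauses. This shows that $F_\sigma$ has a DNF of *width* at most
$$w:=2^ks,$$
that is, with at most $w$ literals in each term.

From now on we fix an oracle $B$.

**Lemma 3.** Consider an elementary step, with functions $F$ before it and $F'$ after it. For every pre-model $S$ of the old outer prefix there is a pre-model $S'$ of the new one with the following property. For every path $\sigma'$ of $S'$ there are paths $\sigma_0,\sigma_1$ of $S$ such that
$$F_{\sigma_0}(A)\wedge F_{\sigma_1}(A)\le F'_{\sigma'}(A).$$
For (e), this holds for all $A$ that agree with $B$ on one point, which depends on $\sigma'$. For other steps it holds for all $A$. Moreover, $\sigma_0=\sigma_1$ unless the step has type (c), (d), or (g).

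*Proof.* (a)–(d). For an assignment $u$ of some universal variables, obtain $u^\circ$ by making $l$ false if the step has type (c) or (d) and $u$ assigns $l$. Otherwise let $u^\circ=u$. For an assignment $u$ of the outer universal variables put
$$\sigma_0=S(u),\qquad\sigma_1=S(u^\circ),\qquad S'(u)=\Gamma(\sigma_0,\sigma_1).$$
By Lemma 2(1,2), this is well defined on the outer variables and is a pre-model.

Let $M_0,M_1$ be models witnessing $F_{\sigma_0}(A)=F_{\sigma_1}(A)=1$, chosen equal if $u=u^\circ$. For every assignment $t$ of the inner universal variables, the pair
$$\big(\sigma_0\cup M_0(t),\ \sigma_1\cup M_1(t^\circ)\big)$$
is matched. Its image under $\Gamma$ extends $S'(u)$ and satisfies $\psi'$ under $A$. By Lemma 2(1,2), the inner parts of these images form a pre-model. Hence $F'_{S'(u)}(A)=1$.

(e) Let the new gate be $g=R(\vec v)$. If $g$ is inner, any model can be adapted to the gate, so we take $S'=S$. If $g$ is outer, set $g$ to $B(R,\sigma(\vec v))$ on every path $\sigma$. The gate then holds under all oracles that agree with $B$ on this point.

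(f) Changes to $\Pi_{\rm in}$ do not affect $F_\sigma$, and reordering an outer block does not affect pre-models. A new outer existential variable is set to $0$, and a new outer universal one is ignored. A removed outer existential variable is forgotten, and a removed outer universal one is fixed to $0$.

(g) Restrict $S$ to the shorter prefix. Let $\sigma_0,\sigma_1$ be the one or two paths of $S$ that extend $\sigma'$. ∎

**Definition 5.** A set $H$ of points is a *certificate* for $F$ if $F(A)=0$ for all $A$ that agree with $B$ on $H$. Let $\mathrm{cert}(F)$ be the least size of a certificate, or $\infty$ if there is none.

Clearly $F\le G$ implies $\mathrm{cert}(F)\le\mathrm{cert}(G)$. The following lemma is the decision tree argument of Blum and Impagliazzo [4] and Tardos [17]. What matters here is that the loss is additive.

**Lemma 4.** If $F$ and $G$ have DNFs of width at most $w$, then
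$$\min\{\mathrm{cert}(F),\mathrm{cert}(G)\}\le\mathrm{cert}(F\wedge G)+w^2.$$

*Proof.* Let $H$ be a smallest certificate for $F\wedge G$. Fix the points of $H$ according to $B$, simplify both DNFs, and drop all unsatisfiable terms. Now every term of $F$ contradicts every term of $G$ on some point.

While both DNFs have terms, pick a term of $F$, add its at most $w$ points to $H$, and simplify again. Each round shortens every surviving term of $G$. An empty term contradicts nothing, so there are at most $w$ rounds. At the end one DNF has no terms, and $H$ is a certificate for it. ∎

**Theorem 1 (certificate extraction).** Let $\Pi\,\exists X.\psi$ be a black-box QBF with innermost block $X$ that has a $k$-bounded refutation of size $s$. For every oracle $B$ and every pre-model $S$ of $\Pi$, there are a path $\sigma$ of $S$ and a set $H$ of at most
$$3\cdot4^k s^6$$
points such that $\psi[\sigma]$ is unsatisfiable under every oracle that agrees with $B$ on $H$.

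*Proof.* Decompose the refutation by Lemma 1. Starting with $S_0=S$, apply Lemma 3 to obtain a pre-model $S_t$ of the outer prefix of each line $t$. Let $\mu_t$ be the minimum of $\mathrm{cert}(F_\sigma)$ over the paths $\sigma$ of $S_t$. The last line contains the empty clause, so its value of $\mu$ is $0$.

Take a path $\sigma'$ attaining $\mu_{t+1}$, and the paths $\sigma_0,\sigma_1$ given by Lemma 3.

- If the step is not costly, then $\mu_t\le\mu_{t+1}$.
- If it has type (e), then $\mu_t\le\mu_{t+1}+1$.
- Otherwise $\mathrm{cert}(F_{\sigma_0}\wedge F_{\sigma_1})\le\mu_{t+1}$, and Lemma 4 gives $\mu_t\le\mu_{t+1}+w^2$.

There are at most $3s^4$ costly steps, so $\mu_0\le3s^4w^2=3\cdot4^ks^6$. ∎

Steps (a)–(c) are stated in terms of entailment. Therefore Theorem 1 and all lower bounds below remain valid if any entailed clause may be added in one step, and if entailment is accepted in place of QAT, as in the property QIOR of [12]. The hardness is thus not of propositional origin.

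*Example 2.* For $\Delta_m$, let $B$ be constantly $0$. For any value of $\vec y$, a certificate must contain all $2^m-1$ other points, since setting one of them to $1$ makes the matrix satisfiable. Hence every $k$-bounded refutation satisfies $3\cdot4^ks^6\ge2^m-1$.

## 5 Classifying the Power of QRAT⁺

We consider first-order sentences with equality and relation symbols of positive arity, of the form
$$\theta=Q_1z_1\cdots Q_nz_n\,\exists x_1\cdots\exists x_q\;\chi(z,x).$$
Here $Q_n=\forall$, and $\chi$ is quantifier free and in CNF.

**Definition 6.** The black-box QBF $\langle\theta\rangle_m$ is obtained as follows.

- Each first-order variable becomes a vector of $m$ Boolean variables with the same quantifier.
- Each relational atom becomes the output variable of a gate.
- Each atom $a=b$ becomes a variable $e$, with the usual clauses for $d_i\leftrightarrow a_i\oplus b_i$ and $e\leftrightarrow\bigwedge_i\bar d_i$.
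- The clauses of $\chi$ are written over these variables.

All auxiliary variables are placed in the innermost block.

Oracles are now structures on $\{0,1\}^m$, and $\langle\theta\rangle_m$ is true under $A$ iff $A\models\theta$. The formula has size $O(m)$.

An *atomic type* of a tuple of variables is a consistent choice of truth values for all equalities and relational atoms over that tuple.

**Definition 7.** Let $\chi^*(z)$ be the disjunction of the atomic types of $z$ that extend to an atomic type of $(z,x)$ satisfying $\chi$. The *relaxation* of $\theta$ is
$$\theta^*:=Q_1z_1\cdots Q_nz_n\,\chi^*(z).$$

Thus $\theta^*$ only asks that witnesses $x$ *could be added* to the structure, whereas $\theta$ asks that they exist in it.

*Example 3.* The relaxation of $\forall y\exists x\,(R(x)\wedge\neg R(y))$ is $\forall y\,\neg R(y)$, which has models of all sizes. The sentence $\exists x\forall y\,(R(x)\wedge\neg R(y))$ is equivalent to its own relaxation and has no model.

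**Theorem 2.** Let $r\ge1$ bound the arities in $\theta$. If $\theta^*$ has a model with $2^m$ elements, then the size $s$ of every $k$-bounded black-box refutation of $\langle\theta\rangle_m$ satisfies
$$3r\cdot4^ks^6>2^m-n-q.$$

*Proof.* Let $B$ be such a model on $\{0,1\}^m$. Skolem functions for $\theta^*$ in $B$ give a pre-model $S$ of the outer prefix, all of whose paths satisfy $\chi^*$. Theorem 1 yields a path $a=(a_1,\dots,a_n)$ and a certificate $H$ with $|H|\le3\cdot4^ks^6$.

The points of $H$ mention at most $r|H|$ elements. If the claimed inequality fails, there are $q$ *fresh* elements that occur neither in $H$ nor in $a$.

Since $B\models\chi^*(a)$, the type of $a$ extends to a type $p(z,x)$ satisfying $\chi$. We choose values $b$ for $x$ as follows. If $p$ identifies $x_j$ with some $z_i$, let $b_j=a_i$. The remaining equality classes of $p$ receive distinct fresh elements.

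Obtain $A$ from $B$ by setting, as prescribed by $p$, the relations on those tuples over $(a,b)$ that contain a fresh element. Then $A$ agrees with $B$ on $H$, and $(a,b)$ has type $p$ in $A$. Hence $A\models\chi(a,b)$, which contradicts the choice of $H$. ∎

For three quantifier blocks this criterion has a converse. We use the technique of guarded copies from [12,13], extended so that a universal variable may be replaced by an outer existential one.

**Lemma 5.** Consider a line $\exists Z\forall Y\exists X.(\psi_1\wedge\dots\wedge\psi_J)$. Assume that distinct gates have distinct outputs, which lie in $X$ and are not arguments of gates. Let $u\in Y$, and let each $b_j$ be a constant or a variable of $Z$. Obtain $\psi_j'$ from $\psi_j$ by substituting $b_j$ for $u$ and replacing the variables of $X$ by fresh innermost variables, separately for each $j$. Then the matrix $\psi_1'\wedge\dots\wedge\psi_J'$ can be derived in size $O(\sum_j|\psi_j|)$, introducing only innermost existential variables.

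*Proof.* For each $j$ and $\beta\in\{0,1\}$, let $\psi_j^\beta$ be a copy of $\psi_j$ with $u:=\beta$ and fresh innermost variables. We derive it with the guard $[u\ne\beta]$ in three stages.

1. For each $x\in X$ in $\psi_j$ that is not a gate output, define its copy by $x^\beta\leftrightarrow x$. The two clauses have QRAT on the new variable, since their only resolvent is a tautology.
2. Introduce the gates of $\psi_j^\beta$. Congruence with $K=[u\ne\beta]$ gives the clauses of $[u\ne\beta]\vee(g^\beta\leftrightarrow g)$ for each gate output $g$.
3. Add $[u\ne\beta]\vee D$ for each clause $D$ of $\psi_j^\beta$. It has AT, since propagation falsifies the original of $D$.

When all copies are present, delete everything except the new gates and the clauses from stage 3. Different copies share no innermost variable, and within a copy $u$ occurs only in the guard. Hence EUR removes all guards.

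If $b_j$ is a constant, keep $\psi_j^{b_j}$. Otherwise define each innermost variable $x'$ of $\psi'_j$ that is not a gate output by the four clauses of
$$[b_j\ne\beta]\vee(x'\leftrightarrow x^\beta),\qquad\beta=0,1.$$
Again all outer resolvents are tautologies. Introduce the gates of $\psi_j'$. Congruence with $K=[b_j\ne\beta]$ gives the same conditional equivalences for their outputs. For each clause $D$ of $\psi_j'$, both $[b_j\ne0]\vee D$ and $[b_j\ne1]\vee D$ now have AT, and after adding them so does $D$. Finally, delete all auxiliary clauses and gates. ∎

**Theorem 3 (gap theorem).** Let $\theta=\exists c\,\forall y\,\exists x\,\chi$ be a relational sentence, where $c,y,x$ are tuples and $y$ is nonempty. For all sufficiently large $m$, the following holds.

1. If $\theta^*$ has no infinite model, then $\langle\theta\rangle_m$ has a black-box refutation of size polynomial in $m$. It uses AT in place of QAT and introduces only innermost existential variables.
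2. If $\theta^*$ has an infinite model, then every $k$-bounded black-box QRAT⁺ refutation of $\langle\theta\rangle_m$ has size $\Omega(2^{(m-2k)/6})$.

It is decidable from $\theta$ which case applies.

*Proof.* (2) The sentence $\theta^*$ has the form $\exists c\forall y\,\chi^*$. Every substructure of a model that contains the witnesses $c$ is again a model. Hence $\theta^*$ has models of all large finite sizes, and Theorem 2 applies.

(1) By compactness there is an $N$ such that $\theta^*$ has no model with $N$ or more elements. Let $2^m\ge N$. Let $T$ consist of $N$ distinct constant vectors and the variable vectors for $c$.

Regard the matrix as a conjunction of identical copies, one for each tuple $t\in T^{|y|}$. Apply Lemma 5 once for each Boolean universal variable, substituting the corresponding entry of $t$ in the copy for $t$. This derives, in size $O(m^2)$, an instance of the matrix with $y:=t$ for every $t$. Each instance has its own vectors $x^t$.

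The resulting formula involves a constant number of vectors. For each pair $a,b$ of them, define a variable $e_{ab}$ for $a=b$ as in Definition 6. Resolution, arguing bit by bit, derives the following in polynomial size:

- reflexivity, symmetry, and transitivity of the $e_{ab}$;
- the clause $(\bar e_{ab})$ for distinct constant vectors $a,b$;
- the equivalence of $e_{ab}$ with every variable of an instance that encodes $a=b$.

For any two gates $g=R(a^1,\dots,a^p)$ and $h=R(b^1,\dots,b^p)$, congruence gives
$$\bar e_{a^1b^1}\vee\dots\vee\bar e_{a^pb^p}\vee\bar g\vee h.$$

These clauses and the instances of $\chi$ form a CNF over a constant number of variables. Suppose it had a satisfying assignment. This would define a structure on the equivalence classes of vectors in which $\chi(c,t,x^t)$ holds for all $t$. Its substructure on the classes of $T$ would have at least $N$ elements and satisfy $\forall y\,\chi^*(c,y)$, contrary to the choice of $N$. So the CNF has a resolution refutation of constant size. Resolvents have AT, which completes the refutation.

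Finally, $\theta^*$ is computable from $\theta$. Ramsey [15] showed that from a relational $\exists^*\forall^*$ sentence with equality one can compute a number $N_0$ such that the sentence has an infinite model iff it has a model of size $N_0$. This gives decidability. ∎

## 6 Proof Theoretical Impact

In $\Delta_m$, no clause or gate connects $\vec x$ with $\vec y$. Moving $\exists\vec x$ to the front is therefore an elementary preprocessing step. The result $\Delta'_m$, with prefix $\exists\vec x\,\forall\vec y\,\exists g,h$, is a black-box version of the duality formulas that Chew and Clymo [7] showed to be easy.

**Theorem 4.** Every $k$-bounded black-box QRAT⁺ refutation of $\Delta_m$ has size $\Omega(2^{(m-2k)/6})$. In particular, size $\Omega(2^{m/6})$ is needed without new universal variables. In contrast:

1. $\Delta_m'$ has a black-box QRAT refutation of size $O(m)$ without new universal variables.
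2. $\Delta_m$ has an $m$-bounded black-box QRAT refutation of size $O(m^2)$.
3. The formula $\delta=\forall\vec y\exists\vec x\,(R(\vec x)\wedge\neg R(\vec y))$ has a cut-free refutation with $O(m)$ sequents in the relativized calculus $G(R)$ of [11].

*Proof.* The lower bound was shown in Example 2.

(1) Define innermost variables $d_i\leftrightarrow x_i\oplus y_i$ and let $K=(d_1\vee\dots\vee d_m)$. Congruence gives $K\vee\bar g\vee h$, after which $K$ has AT. Delete everything except $K$ and the clauses
$$(\bar d_i\vee x_i\vee y_i),\qquad(\bar d_i\vee\bar x_i\vee\bar y_i).$$
The first has QRAT on $y_i$, because $x_i$ is left of $y_i$ and so the only outer resolvent is a tautology. After $y_i$ is removed, the second has QRAT on $\bar y_i$ vacuously. After these removals, each $(\bar d_i)$ has AT, and then so does the empty clause.

(2) Append $\forall z_1,\dots,z_m$ to the prefix. We replace $y_i$ by $z_i$ for $i=1,\dots,m$. Suppose the matrix contains $(\bar h)$ and $h=R(\vec v)$, where $\vec v=(z_1,\dots,z_{i-1},y_i,\dots,y_m)$.

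For $\beta=0,1$, introduce a gate $h_\beta=R(\vec v[y_i:=\beta])$ with innermost output. Congruence and AT give $[y_i\ne\beta]\vee\bar h_\beta$. Delete all clauses and gates containing $h$. The gate for $h_\beta$ does not contain $y_i$, so EUR yields $(\bar h_\beta)$.

Introduce $h'=R(\vec v[y_i:=z_i])$. Congruence gives $[z_i\ne\beta]\vee\bar h'\vee h_\beta$ for both $\beta$, so $(\bar h')$ has AT. Add it and delete everything containing $h_0$ or $h_1$.

Each round has size $O(m)$. After $m$ rounds the second gate reads $\vec z$, which is right of $\vec x$, and the refutation from (1) applies.

(3) From the axiom $R(\vec a)\longrightarrow R(\vec a)$ derive
$$R(\vec a)\wedge\neg R(\vec0),\ \ R(\vec b)\wedge\neg R(\vec a)\longrightarrow{}.$$
Turn the second formula into $\delta$ by $\exists$-left with eigenvariables $\vec b$ and $\forall$-left with terms $\vec a$. Then turn the first into $\delta$ with eigenvariables $\vec a$ and terms $\vec0$, and contract. ∎

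Consequently, QRAT⁺ without new universal variables has no black-box simulation of the cut-free sequent calculus, or of QRAT preceded by one exchange of independent quantifiers. The same holds for DQRAT [3,10] under the same conventions for gates, because its prefix rule removes the dependencies of $\vec x$ on $\vec y$, after which refutation (1) applies. In this setting, using resolution paths to change the prefix can save exponentially over using them to remove literals by EUR.

Our argument also gives a form of strategy extraction for three blocks. Its second part concerns ordinary QBFs.

**Proposition 1.** Suppose $\exists Z\forall Y\exists X.\psi$ has a refutation of size $s$ that introduces only existential variables and never places one between two universal variables. Given the refutation and an assignment of $Z$, an assignment of $Y$ that makes $\psi$ unsatisfiable can be found

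1. under any oracle $B$, with at most $3s^6$ adaptive queries to $B$ (and no bound on time);
2. in polynomial time with a SAT oracle, if no line contains a gate.

*Proof.* Let the inner variables of each line be its longest existential suffix. A pre-model of the outer prefix is then just an assignment of the outer existential variables. Lemma 3 updates it in polynomial time, with at most one query for each gate introduction.

Now traverse the elementary steps backwards, maintaining a path $\sigma$ with $F_\sigma(B)=0$. At each step Lemma 3 offers at most two candidates, one of which has this property. For (2), one SAT call selects it. For (1), we also maintain that the queried points form a certificate for $F_\sigma$. The procedure of Lemma 4 then selects a candidate with at most $s^2$ further queries per costly step. ∎

## 7 Conclusion

We showed that a short black-box QRAT⁺ refutation with few inner universal variables can end the evaluation game only in positions whose falsity has a short certificate. Quantifier aware propagation, EUR, and existential extension variables do not remove this limit. For relational $\exists^*\forall^*\exists^*$ principles it is the only obstacle, and it leads to a decidable gap between polynomial and exponential proof size. For the design of proof formats, Theorem 4 shows that prefix modification and new innermost universal variables each add black-box power that existential extension cannot replace.

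Two questions remain. First, the number of inner universal variables needed for polynomial refutations of $\Delta_m$ lies between $m/2-O(\log m)$ and $m$, and we do not know its exact value. Second, we do not know whether ordinary QRAT⁺ without new universal variables can refute $\Delta_m$ efficiently whenever $R$ is given by a circuit. Our results show that copying and comparing that circuit cannot suffice.
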